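\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\newtheorem{notation}[theo]{Notation}
\newtheorem{rmk}[theo]{Remark}
\newtheorem{egg}[theo]{Example}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\s}{\subseteq}

\title{Measurable Sample Compression Schemes for Maximum Classes by a Parity Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalajdzievski proved in 2012 that every universally separable $d$-maximum class of Borel sets in a standard Borel space admits an unlabelled sample compression scheme of size $d$ whose hypotheses are universally measurable. The proof combines the compression theorem for finite maximum classes, a compactness theorem, and a theorem of Bourgain, Fremlin and Talagrand.

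We give a short proof that uses none of these. The scheme is written down directly on the whole domain, and is verified by counting modulo $2$. Each hypothesis is, up to $d$ points, a finite intersection of countable unions of concepts, and so it is Borel.
\end{abstract}

\section*{Introduction}

A concept space consists of a set $X$ and a family $\CC$ of subsets of $X$. An unlabelled sample compression scheme of size $d$ recovers the labels that a concept gives to a finite sample from at most $d$ well chosen points of the sample. It does so by assigning to each set of at most $d$ points a subset of $X$, its hypothesis. Compression schemes go back to Littlestone and Warmuth \cite{LW}, who showed that they lead to learning rules. For this application the hypotheses have to be measurable, since otherwise their error is undefined.

The $d$-maximum classes are those that attain the Sauer--Shelah bound on every finite set. Floyd and Warmuth \cite{FW} gave labelled schemes of size $d$ for them, and Kuzmin and Warmuth \cite{KW} proposed unlabelled schemes of size $d$ on finite domains. Chalopin, Chepoi, Moran and Warmuth \cite{CCMW} found an error in the analysis in \cite{KW} and gave a correct proof, which Rubinstein and Rubinstein \cite{RR} simplified. These proofs extend a scheme recursively from a subclass, by matching the remaining concepts with cubes. Recently Guan \cite{Guan} obtained a more general extension step from a local criterion, proved by induction on the size of the domain.

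For infinite domains, Kalajdzievski \cite[Theorem 4.1.16]{Kal} showed that the hypotheses can be taken universally measurable when $X$ is standard Borel and $\CC$ is a universally separable $d$-maximum class of Borel sets. That proof has four steps. The finite theorem supplies a scheme on each finite subset of $X$. An ultralimit of these schemes gives a scheme on $X$, as in the compactness theorem of Ben-David and Litman \cite{BL}. The topology of $X$ is refined to make countably many concepts clopen. Finally, a theorem of Bourgain, Fremlin and Talagrand \cite{BFT} shows that the limit hypotheses are universally measurable. The later work just mentioned concerns only the first step, and we know of no earlier proof that avoids the other three.

Here the four steps are replaced by one formula (Definition \ref{def:H}) and one parity count (Lemma \ref{lem:parity}). The finite theorem is not assumed, and comes out as a special case. The one outside fact we need is that a one-sided inverse of a square matrix over a field is two-sided. The hypotheses turn out to be Borel. This much could also be drawn from further results of \cite{BFT} (see \cite{KP}), but the formula also gives the joint measurability condition (M5) that is asked about at the end of \cite{Kal}.

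Several ingredients are borrowed. Section 1 is classical: the set $K_T$ there is the reconstruction rule of \cite{FW}, and definable reconstruction for maximum classes is discussed in \cite{Joh}. Our formula is modelled on the recursion of \cite{KW,CCMW}, in which forbidden labels select the concepts to be represented. Lemma \ref{lem:parity} is a close relative of the local criteria in \cite[Theorem 6.4]{CCMW} and \cite[Theorem 4.1]{Guan}. Its second condition is the outmap condition of Szab\'o and Welzl \cite{SW}, imposed only on nested pairs, and its proof is in the style of the ``oddtown'' argument \cite{BF}. What appears to be new is the verification of a compression scheme by a pair of inverse matrices, and the use of a closed formula to dispense with limits.

Section 1 proves the facts we need about maximum classes. Section 2 constructs the scheme, and Section 3 deduces the measurability theorem.

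\section{Maximum Classes}

We fix notation, and then show that a $d$-maximum class contains a cube over every set of $d$ points. Throughout, $d\geq 0$ is an integer.

\begin{notation}
We write $[X]^{\leq d}$ for the family of subsets of $X$ with at most $d$ points, and $\binom{n}{\leq d}=\sum_{i=0}^d\binom ni$. For $\CC\s 2^X$ and $A\s X$, the members of
$$\CC\sqcap A=\{C\cap A:C\in\CC\}$$
are the {\bfseries traces} of $\CC$ on $A$. Two sets $E,E'$ {\bfseries agree on} $A$ if $E\cap A=E'\cap A$.
\end{notation}

\begin{defn}[\cite{VC,Welzl}]
A class $\CC\s 2^X$ {\bfseries shatters} $A$ if $\CC\sqcap A=2^A$. It is {\bfseries $d$-maximum} if $|\CC\sqcap A|=\binom{|A|}{\leq d}$ for all finite $A\s X$.
\end{defn}

A $d$-maximum class has $2^{d+1}-1$ traces on a set $S$ of $d+1$ points. Thus $S$ is not shattered, and exactly one subset of $S$ is not a trace. This subset is called the {\bfseries forbidden label} of $S$ \cite{FW}.

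\begin{lem}[\cite{Sauer,Shelah,Welzl}]\label{lem:sauer}
Let $|A|=n$, and suppose that $\FF\s 2^A$ shatters no set of $d+1$ points. Then $|\FF|\leq\binom{n}{\leq d}$. If equality holds and $T\s A$ has $d$ points, then there is $B\s A\setminus T$ such that $B\cup U\in\FF$ for all $U\s T$.
\end{lem}

\begin{proof}
We use induction on $n$. If $n=0$ or $d=0$, then $|\FF|\leq1$ and both claims are clear. Otherwise take $t\in A$ and put
$$\FF'=\{E\s A\setminus\{t\}: E\in\FF\text{ and }E\cup\{t\}\in\FF\}.$$
If $\FF'$ shatters $V$, then $\FF$ shatters $V\cup\{t\}$. So $\FF'$ shatters no set of $d$ points, and
$$|\FF|=|\FF\sqcap(A\setminus\{t\})|+|\FF'|\leq\binom{n-1}{\leq d}+\binom{n-1}{\leq d-1}=\binom{n}{\leq d}.$$
For the second claim choose $t\in T$. Equality for $\FF$ forces equality for $\FF'$, and the set $B$ obtained for $\FF'$ and $T\setminus\{t\}$ also serves for $\FF$ and $T$.
\end{proof}

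From now on $\CC\s 2^X$ is $d$-maximum. For $T\s X$ with $|T|=d$, put
\begin{equation}\label{eq:K}
K_T=\bigcap_{U\s T}\ \bigcup\{C\in\CC: C\cap T=U\}.
\end{equation}
In words, $x\in K_T$ when the concepts containing $x$ shatter $T$.

\begin{lem}[cf.\ \cite{FW}]\label{lem:cube}
Let $|T|=d$ and let $A\s X$ be finite. Every $E\s A$ that agrees with $K_T$ on $A\setminus T$ belongs to $\CC\sqcap A$.
\end{lem}

\begin{proof}
Lemma \ref{lem:sauer}, applied to $\CC\sqcap(A\cup T)$, gives a set $B\s A\setminus T$ and concepts $C_U$, for $U\s T$, with $C_U\cap(A\cup T)=B\cup U$. Let $x\in A\setminus T$. If $x\in B$, the concepts $C_U$ show that $x\in K_T$. If $x\notin B$, they show that the concepts omitting $x$ shatter $T$; then $x\notin K_T$, because $T\cup\{x\}$ is not shattered. Hence $B=K_T\cap(A\setminus T)=E\setminus T$, and so $E=C_{E\cap T}\cap A$.
\end{proof}

\section{Sample Compression Schemes}

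We first give two conditions which together make a function a compression scheme, and then write down a function that satisfies them.

\begin{defn}
An {\bfseries unlabelled sample compression scheme of size $d$} on $(X,\CC)$ is a function $\HH:[X]^{\leq d}\to 2^X$ such that, for all finite $A\s X$ and all $E\in\CC\sqcap A$, some $\sigma\in[A]^{\leq d}$ has $\HH(\sigma)\cap A=E$. The sets $\HH(\sigma)$ are its {\bfseries hypotheses}.
\end{defn}

\begin{lem}[Parity Lemma]\label{lem:parity}
Suppose that $\HH:[X]^{\leq d}\to 2^X$ has the following properties.
\begin{enumerate}
\item[(a)] If $A\s X$ is finite and $\tau\in[A]^{\leq d}$, then every $E\s A$ that agrees with $\HH(\tau)$ on $A\setminus\tau$ belongs to $\CC\sqcap A$.
\item[(b)] If $\tau\subsetneq\sigma\in[X]^{\leq d}$, then $\HH(\sigma)$ and $\HH(\tau)$ disagree at some point of $\sigma\setminus\tau$.
\end{enumerate}
Then $\HH$ is an unlabelled sample compression scheme of size $d$ on $(X,\CC)$.
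\end{lem}

\begin{proof}
Fix a finite $A\s X$. Define matrices $P$ and $Q$ over the field with two elements, indexed by $\sigma\in[A]^{\leq d}$ and $E\in\CC\sqcap A$, by
\begin{align*}
P(\sigma,E)=1&\iff E\text{ agrees with }\HH(\sigma)\text{ on }\sigma,\\
Q(E,\sigma)=1&\iff E\text{ agrees with }\HH(\sigma)\text{ on }A\setminus\sigma.
\end{align*}
Both are square, since $\CC$ is $d$-maximum. By (a), the entry $(PQ)(\sigma,\tau)$ is the parity of the number of \emph{all} sets $E\s A$ that agree with $\HH(\sigma)$ on $\sigma$ and with $\HH(\tau)$ on $A\setminus\tau$.
\begin{itemize}
\item If $\tau=\sigma$, there is exactly one such set.
\item If $\tau\subsetneq\sigma$, there is none, by (b).
\item If $\tau\not\s\sigma$, their number is even, because neither requirement concerns the points of $\tau\setminus\sigma$.
\end{itemize}
Thus $PQ$ is the identity matrix, and therefore so is $QP$. But $(QP)(E,E)$ is the parity of the number of $\sigma\in[A]^{\leq d}$ with $\HH(\sigma)\cap A=E$. For every $E\in\CC\sqcap A$ this number is therefore odd, and in particular it is not zero.
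\end{proof}

By Lemma \ref{lem:cube}, we obtain (a) by padding $\sigma$ to a set $T$ of $d$ points and following $K_T$ outside $T$. The values on $T$ remain free, and we choose them to obtain (b).

\begin{defn}\label{def:H}
Suppose that $|X|>d$. Fix distinct points $a_1,\dots,a_{d+1}$ of $X$, and put $I_k=\{a_1,\dots,a_k\}$, with $I_0=\emptyset$. For $\sigma\in[X]^{\leq d}$, let $k=k(\sigma)$ be the largest index with $|\sigma\cup I_k|\leq d$. Then $k\leq d$, and the sets
$$T_\sigma=\sigma\cup I_k,\qquad S_\sigma=\sigma\cup I_{k+1}$$
have exactly $d$ and $d+1$ points respectively. Let $F_\sigma$ be the forbidden label of $S_\sigma$. Define $\HH(\sigma)$ to be the subset of $X$ that agrees with
$$\sigma\ \text{ on } I_k,\qquad F_\sigma\ \text{ on }\sigma\setminus I_k,\qquad K_{T_\sigma}\ \text{ on }X\setminus T_\sigma.$$
\end{defn}

\begin{theo}\label{thm:scheme}
The function $\HH$ of Definition \ref{def:H} is an unlabelled sample compression scheme of size $d$ on $(X,\CC)$.
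\end{theo}

\begin{proof}
We check the conditions of Lemma \ref{lem:parity}. Since $\tau\s T_\tau$, a set that agrees with $\HH(\tau)$ on $A\setminus\tau$ agrees with $K_{T_\tau}$ on $A\setminus T_\tau$. So (a) follows from Lemma \ref{lem:cube}.

For (b), let $\tau\subsetneq\sigma$ and $k=k(\sigma)$. Then $k(\tau)\geq k$.

If $k(\tau)=k$, then $T_\tau\s T_\sigma$, and these sets are equal because both have $d$ points. Hence $\sigma\setminus\tau\s I_k$, and each point of $\sigma\setminus\tau$ lies in $\HH(\sigma)$ but not in $\HH(\tau)$.

If $k(\tau)>k$, then $\tau\cup I_{k+1}\s T_\tau$. As $F_\sigma\notin\CC\sqcap S_\sigma$, Lemma \ref{lem:cube} shows that $F_\sigma$ and $K_{T_\tau}$ disagree at some point
$$x\in S_\sigma\setminus T_\tau\s\sigma\setminus(\tau\cup I_{k+1}).$$
At this point $\HH(\sigma)$ agrees with $F_\sigma$, while $\HH(\tau)$ agrees with $K_{T_\tau}$. So $\HH(\sigma)$ and $\HH(\tau)$ disagree at $x\in\sigma\setminus\tau$.
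\end{proof}

\begin{egg}
Take $X=\mathbb{R}$, $\CC=\{(-\infty,q):q\in\mathbb{Q}\}$, $d=1$ and $a_1=0$. Then $K_{\{x\}}=(-\infty,x)$, and the forbidden label of a pair consists of its larger point. The scheme is
$$\HH(\emptyset)=(-\infty,0),\qquad
\HH(\{x\})=\begin{cases}(-\infty,x]&\text{if }x\geq0,\\ (-\infty,x)&\text{if }x<0.\end{cases}$$
\end{egg}

\section{Measurability of the Compression Scheme}

It remains to observe that separability makes the unions in \eqref{eq:K} countable.

\begin{defn}[see \cite{Kal}]
A subfamily $\DD\s\CC$ is {\bfseries universally dense} if each member of $\CC$, viewed as an indicator function, is the pointwise limit of a sequence from $\DD$. The class $\CC$ is {\bfseries universally separable} if it has a countable universally dense subfamily.
\end{defn}

\begin{theo}\label{thm:main}
Let $X$ be a standard Borel space, and let $\CC$ be a $d$-maximum, universally separable class of Borel subsets of $X$. Then $(X,\CC)$ has an unlabelled sample compression scheme of size $d$ whose hypotheses are Borel, and hence universally measurable.
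\end{theo}

\begin{proof}
If $|X|\leq d$, take $\HH(\sigma)=\sigma$. Otherwise take the scheme of Theorem \ref{thm:scheme}. Let $\DD\s\CC$ be countable and universally dense. A pointwise convergent sequence of sets is eventually constant on each finite set, so $\DD$ and $\CC$ have the same traces on finite sets. Whether $x\in K_T$ depends only on the traces on $T\cup\{x\}$, and therefore
$$K_T=\bigcap_{U\s T}\ \bigcup\{D\in\DD: D\cap T=U\}.$$
This is a finite intersection of countable unions of Borel sets. Since $\HH(\sigma)$ differs from $K_{T_\sigma}$ in at most $d$ points, it is Borel.
\end{proof}

\begin{rmk}
In \cite{Kal} the assumption that $\DD$ consists of Borel sets is made just before Lemma 4.1.15. It is equivalent to ours, as limits of sequences of Borel sets are Borel. Some such assumption is needed even for $d=0$, where the only hypothesis must equal the only concept. The proof above applies to any sigma algebra that contains $\DD$ and the singletons. In particular, if the concepts are only universally measurable, the hypotheses are still universally measurable.
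\end{rmk}

The same scheme satisfies the condition (M5) under which the sample complexity bounds in \cite{Kal} are proved.

\begin{prop}\label{prop:M5}
For the scheme in the proof of Theorem \ref{thm:main} and for $1\leq i\leq d$, the set
$$G_i=\{(x_1,\dots,x_i,y)\in X^{i+1}: y\in\HH(\{x_1,\dots,x_i\})\}$$
is Borel.
\end{prop}

\begin{proof}
We may assume $|X|>d$. Put $\sigma=\{x_1,\dots,x_i\}$ and
$$(z_1,\dots,z_m)=(a_1,\dots,a_{d+1},x_1,\dots,x_i,y).$$
Consider the conditions ``$z_p=z_q$'', for $p,q\leq m$, and the conditions ``some $D\in\DD$ has $\{p:z_p\in D\}=J$'', for $J\s\{1,\dots,m\}$. Those of the first kind define Borel subsets of $X^{i+1}$, because singletons and the diagonal are Borel. Those of the second kind define countable unions of Borel rectangles. The truth values of these finitely many conditions determine $k(\sigma)$, and they determine which $z_p$ lie in each of $\sigma$, $I_{k(\sigma)}$, $F_\sigma$ and $K_{T_\sigma}$. So they determine whether $y\in\HH(\sigma)$, and $G_i$ is a finite Boolean combination of Borel sets.
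\end{proof}

\section*{Open Questions}

It is asked in \cite{Kal} whether a class of Borel sets whose finite subspaces all have schemes of size $d$ must have such a scheme with measurable hypotheses, or even one satisfying (M5), perhaps assuming universal separability. Proposition \ref{prop:M5} settles the stronger version for universally separable $d$-maximum classes. Our argument does not address the general question.

The proof of the Parity Lemma uses that $\CC$ is maximum only to make $P$ and $Q$ square. If $\sigma$ ranges over shattered sets, they are also square for ample classes, where the number of traces on a finite set equals the number of its shattered subsets. Does every ample class admit a function on its shattered sets satisfying (a) and (b)? This would give unlabelled schemes of size equal to the VC dimension, which for finite ample classes are known up to dimension $3$ \cite{Guan}.

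\end{document}
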